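# An Abstract Semantics for the Hard Cut, and the Limits of the Witness Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

Andrews gave an abstract semantics, representing neither unification nor answer substitutions, to Prolog with a mode-restricted "firm" cut. His theorem covers goals which do not flounder, and rests on two consistency conditions called the witness properties. He doubted that the unrestricted "hard" cut has such a semantics. It is shown here that it does. For every program and goal of his language (pure Prolog with disjunction, negation as failure and top-level cuts), success, failure and divergence are characterized using his unfoldings, his valuation function and a modified normal form. The normal form can also be replaced by two first-order sentences of size polynomial in the unfolding.

His question about the largest subsystem with the witness properties is then answered, for computable signatures with a non-constant function symbol. For suitable fixed programs this subsystem is $\Pi^0_2$-complete, and it is $\Sigma^1_1$-complete if it must be closed under subcomputations. If instead the ground instances of each failing goal must fail by computations of bounded height, the largest subsystem is recursively enumerable and properly extends firm cut.

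## 1 Introduction

The Prolog cut commits a computation to the first solution of the goals which precede it. Which solution comes first depends on how far those goals have been instantiated. A program with cuts can therefore treat an unbound variable differently from every term for which the variable might stand. This seems to rule out a semantics in which variables simply range over ground terms.

Andrews (2003) responded by restricting the language. Under his *firm cut*, a computation *flounders* when it reaches a negated goal, or the test before a cut, that contains an unbound non-local variable. His main result, the Denotation Theorem, states that the outcome of a ground, non-floundering goal $G$ is

$$\max\nolimits_k\{\,v(\mathit{dfnf}(G')) \mid G' \text{ is an unfolding of } G\,\}.$$

Here $\mathit{dfnf}$ is a variant of disjunctive normal form, $v$ is a three-valued truth definition, and $\max_k$ selects the most defined truth value. He calls this an *unfolding-normal-form-valuation* (UNV) semantics.

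In Section 6 of that paper he doubts that the hard cut has a semantics of this kind. In Section 7 he states his belief that it has no semantics appreciably more abstract than an operational one. We show that it has a UNV semantics with the same $v$.

### 1.1 The Witness Properties

Andrews' doubt comes from two properties which firm cut has and hard cut lacks.

1. (Success) Every succeeding goal has a succeeding ground instance.
2. (Failure) Every ground instance of a failing goal fails.

These *witness properties* are what his proof uses to interpret the existential quantifier. He also asks for the largest part of Prolog which has them, and in particular whether some operational semantics like his avoids floundering on all goals which have them.

We separate the two matters. An unrestricted negation asks whether a goal is compatible with the equations solved so far. That question can be written as a *closed* formula, by repeating those equations inside the negation and quantifying all the variables again. A closed formula is unaffected by the quantifiers around it, so these can keep their usual meaning.

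### 1.2 This Paper

Section 2 reviews related work, and Sections 3 and 4 fix the syntax and operational semantics.

In Section 5 we prove the Denotation Theorem for hard cut, with no mode, stratification or termination assumption (Theorem 1). It holds over every algebra, including those in which equations have no most general unifiers. We also give a form of it which is polynomial in the size of the unfolding (Theorem 2).

In Section 6 we answer the question about the witness properties. Given a non-constant function symbol, no effective semantics of the requested kind exists (Theorems 3 and 4). Theorem 2 does, however, yield an effective largest subsystem when the failure of instances is required to be bounded (Theorem 5). Section 7 concludes, and the Appendix contains two longer proofs.

## 2 Background and Related Work

### 2.1 Semantics of Prolog and Cut

Exact semantics for hard cut have long been available (Debray and Mishra 1988; Billaud 1990; Spoto 2000). They represent computed answers explicitly, and in Andrews' terminology they *reify* them. Kriener and King (2011) use sequences of sets of constraints, for programs stratified with respect to cut. Drabent (2016) uses pruned LD-trees to obtain a sufficient condition for the completeness of a program with cuts.

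The non-reifying semantics either treat a non-ground negation as floundering (Andrews 1997) or exclude it by a mode condition (Stärk 1998; Elbl 1999). The groundness condition remains in recent automation of Stärk's system (Mesnard et al. 2026). The closest work to ours is Andrews (2003). We take from it the language, the valuation, the pessimistic semantics, the depth-first normal form, and the plan of proving a sequence of "raising lemmas".

Negation as instantiation (Di Pierro et al. 1995) and constructive negation (for example, Fages 1997) handle non-ground goals by changing what is computed. We keep the behaviour of Prolog unchanged.

### 2.2 Techniques

It is well known that Prolog reads a negated non-ground goal as a negated existential statement. Treating it as a test on a whole set of possibilities resembles the tests of update semantics (Veltman 1996). Our use of stores of equations is that of constraint logic programming (Jaffar and Lassez 1987).

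The device which keeps formulas short in Theorem 2 is standard (Ferrante and Rackoff 1979; Avigad 2003). The compactness argument in Theorem 5 follows Kunen (1987). Theorem 4 is related in spirit to Blair's (1982) results on the complexity of greatest fixed points of logic programs.

## 3 Notation and Syntax

We fix a signature with a constant $0$ and a ground term $1$ whose outermost symbol is different. The algebra of finite ground terms is written $H$. Formulas, or goals, are given by

$$G ::= s=t \mid p(\vec t\,) \mid G\wedge G \mid G\vee G \mid \neg G \mid \exists x\,G \mid \mathit{if}[\vec x](G,G).$$

The formula $\mathit{if}[\vec x](B,C)$ binds $\vec x$. It runs $C$ under the first solution of $B$, and fails if $B$ fails. A formula is *ground* if it has no free variables. We identify formulas which differ only in the names of bound variables.

A program is in *completed form* if each predicate has one clause $p(\vec x)\mathrel{:-}B$, where $\vec x$ are distinct variables including the free variables of $B$. Andrews (2003, Sections 4.3 and 4.4) proves that every program with cuts at the top level of clause bodies can be put in this form without changing its results. No mode assumption is needed for this, so we consider only completed programs. As in his paper, unification includes the occurs check, and built-ins such as `assert` and `setof` are not treated.

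## 4 The Liberal Operational Semantics

The *liberal* semantics is Andrews' description of Prolog with hard cut and unrestricted negation. We present it with equations in place of substitutions.

### 4.1 Basic Definitions

Let $M$ be an algebra for the signature. For Prolog, $M=H$. For other algebras we allow elements of $M$ to occur as constants in goals.

A *store* $K$ is a finite sequence of equations with a solution in $M$. A *stack* $\alpha$ is a finite sequence of formulas. We write $\emptyset$ for the empty store and $\epsilon$ for the empty stack.

A *result* is a store, $\mathit{fail}$ or $\mathit{diverge}$. The last is not produced until Section 5.2. The result of running $\alpha$ from $K$ is written $[K:\alpha]$. Results are combined by two operations:

- $\rho\oplus\rho'$ is $\rho'$ if $\rho=\mathit{fail}$, and is $\rho$ otherwise.
- $\rho\gg\alpha$ is $[\rho:\alpha]$ if $\rho$ is a store, and is $\rho$ otherwise.

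The right operand is evaluated only when needed. Note that $\oplus$ is associative.

### 4.2 The Rules

$$
\begin{aligned}
{[K:\epsilon]} &= K\\
[K:s=t,\alpha] &= [K,(s=t):\alpha] \text{ if } K,(s=t) \text{ is a store, and } \mathit{fail} \text{ otherwise}\\
[K:B\wedge C,\alpha] &= [K:B,C,\alpha]\\
[K:B\vee C,\alpha] &= [K:B,\alpha]\oplus[K:C,\alpha]\\
[K:\exists x\,B,\alpha] &= [K:B[x:=x'],\alpha]\\
[K:\neg B,\alpha] &= \begin{cases}\mathit{fail}&\text{if $[K:B]$ is a store}\\ [K:\alpha]&\text{if }[K:B]=\mathit{fail}\\ \mathit{diverge}&\text{if }[K:B]=\mathit{diverge}\end{cases}\\
[K:\mathit{if}[\vec x](B,C),\alpha] &= [K:B[\vec x:=\vec x']]\gg(C[\vec x:=\vec x'],\alpha)\\
[K:p(\vec t\,),\alpha] &= [K:B[\vec x:=\vec t\,],\alpha],\text{ where } p(\vec x)\mathrel{:-}B \text{ is in } P.
\end{aligned}
$$

The primed variables are *new*: they occur free neither in the store nor in any formula still waiting to be run. Their choice affects results only by a renaming.

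A *computation* is the finite tree of evaluations called for by these rules. We put $\mathit{outcome}_P(G)=T$ if $[\emptyset:G]$ is a store, $F$ if it is $\mathit{fail}$, and $U$ if there is no finite computation.

For $M=H$ this is Andrews' liberal completed semantics, rule for rule. Our $K:\alpha$ corresponds to his $\theta:\alpha\theta$, where $\theta$ is an idempotent most general unifier (mgu) of $K$. Indeed, $K,(s=t)$ has a ground solution exactly when $s\theta$ and $t\theta$ have an mgu $\sigma$, and $\theta\sigma$ is then an mgu of the extended store.

### 4.3 The Conservative Semantics

Firm cut is given by the *conservative* semantics over $H$. It stops with the result $\mathit{flounder}$ on reaching an instantiated formula $\neg B$ with $B$ not ground, or $\mathit{if}[\vec x](B,C)$ with $\exists\vec x\,B$ not ground. We use two results of Andrews (2003, Section 5.2).

**(C1)** A conservative computation which does not flounder is a liberal computation. If the liberal computation terminates, the conservative one has the same result or flounders.

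**(C2)** The conservative semantics has both witness properties, for stacks as well as for goals.

The proofs of Theorems 1 and 2 use neither result.

## 5 The Abstract Semantics

### 5.1 UNV Semantics

The truth values have a *definedness* order, generated by $U<_k T$ and $U<_k F$, and a *truth* order $F<_t U<_t T$. Andrews' valuation of ground formulas without $\mathit{if}$ is as follows, where we read it over $M$.

- $v(s=t)$ is $T$ if $s$ and $t$ denote the same element, and $F$ otherwise.
- $v(p(\vec t\,))=U$.
- $v(B\wedge C)$ is $v(C)$ if $v(B)=T$, and $v(B)$ otherwise.
- $v(B\vee C)$ is $v(C)$ if $v(B)=F$, and $v(B)$ otherwise.
- $v(\neg B)$ is $F$, $U$ or $T$ when $v(B)$ is $T$, $U$ or $F$ respectively.
- $v(\exists x\,B)=\max_t\{v(B[x:=m])\mid m\in M\}$.

We pass from outcomes to $v$ in three stages. The first removes the program, the second removes $\mathit{if}$ and backtracking, and the third removes the store.

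### 5.2 Unfoldings and the Pessimistic Semantics

An *unfolding step* replaces one call by the instantiated body of its clause. An *unfolding* is the result of finitely many steps. Every unfolding is *$0$-deep*. An unfolding of $\alpha$ is *$(n+1)$-deep* if it replaces every call in $\alpha$ by an $n$-deep unfolding of its instantiated body. By induction, an $(n+1)$-deep unfolding is also $n$-deep.

The *pessimistic* semantics has the rules of Section 4.2, except that a call returns $\mathit{diverge}$. We write its results as $\langle K:\alpha\rangle$, and read $\gg$ accordingly.

Let $|\alpha|$ count the atoms and connectives of $\alpha$. Every pessimistic rule decreases this number, so the result always exists. Let $\mathit{val}$ send stores to $T$, $\mathit{fail}$ to $F$ and $\mathit{diverge}$ to $U$.

**Lemma 1.**

(a) *Suppose that $\alpha$ unfolds to $\alpha'$ in $k$ steps and $\langle K:\alpha'\rangle=\rho\ne\mathit{diverge}$. Then $[K:\alpha]=\rho$, by a computation of height at most $k+|\alpha'|+1$.*

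(b) *Suppose that $[K:\alpha]=\rho$ by a computation of height at most $n$. Then $\langle K:\alpha'\rangle=\rho$ for every $n$-deep unfolding $\alpha'$ of $\alpha$.*

*Proof.* See Appendix A.1. ∎

**Lemma 2 (Raising Lemma 1).** *The value $\max_k\{\mathit{val}\langle\emptyset:G'\rangle\mid G'\text{ is an unfolding of }G\}$ exists and equals $\mathit{outcome}_P(G)$.*

*Proof.* By Lemma 1(a), every member of the set other than $U$ is the outcome of $G$. By Lemma 1(b), an outcome other than $U$ belongs to the set. ∎

### 5.3 Paths

The *matrix* of $G$ is obtained by renaming its bound variables apart from each other and from its free variables, and then erasing every $\exists x$ and every list $[\vec x]$.

A goal and its matrix have the same pessimistic value. To see this, note that no call is expanded. So when a binder of the renamed goal reaches the front of the stack, its variables occur neither in the store nor in any other waiting formula. They may therefore serve as their own new variables.

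A *path* is a nonempty sequence of *steps*. A step is an equation, a call, or $\neg\Delta$, where $\Delta$ is a nonempty list of paths. When used as a formula, a path is the conjunction of its steps, and a list is the disjunction of its paths.

We assign a list $\mathit{paths}(A)$ to each matrix $A$. In the table, $\pi_1,\dots,\pi_m$ is the list for $B$ and $\tau_1,\dots,\tau_n$ is the list for $C$. Pairs $(i,j)$ are taken in lexicographic order.

| $A$ | List for $A$ |
|---|---|
| an equation or a call | the single path $A$ |
| $B\vee C$ | the $\pi_i$ followed by the $\tau_j$ |
| $B\wedge C$ | all paths $(\pi_i,\tau_j)$ |
| $\neg B$ | the single path $\neg(\pi_1\vee\dots\vee\pi_m)$ |
| $\mathit{if}(B,C)$ | all paths $(\neg\pi_1,\dots,\neg\pi_{i-1},\pi_i,\tau_j)$ |

Up to the erased quantifiers and the grouping of subformulas, this is Andrews' depth-first normal form.

For Section 5.7 we need slightly more freedom. An *expansion* of $A$ is any list built by the table from expansions of the operands, in which we may then insert copies of entries anywhere after the entry copied. In particular, $\mathit{paths}(A)$ is an expansion.

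**Lemma 3 (Raising Lemma 2).** *If $\Delta$ is an expansion of $A$, then for every store $K$ and stack $\alpha$,*

$$\langle K:A,\alpha\rangle=\bigoplus_{\pi\in\Delta}\langle K:\pi,\alpha\rangle .$$

*In particular, $\langle K:A\rangle=\langle K:\Delta\rangle$.*

*Proof.* By induction on the length of a path $\pi$, the rules give

$$\langle K:\pi,\beta\rangle=\langle K:\pi\rangle\gg\beta. \tag{1}$$

Inserted copies do not affect a sum, since a copy is reached only if the original was $\mathit{fail}$. We now use induction on $A$. The cases of atoms and disjunctions are immediate.

For $\neg B$, the induction hypothesis gives $\langle K:B\rangle=\langle K:\pi_1\vee\dots\vee\pi_m\rangle$, so the two negations behave alike.

For the other two cases, put $r_i=\langle K:\pi_i\rangle$. Then

$$r_i\gg(C,\alpha)=\bigoplus_j\langle K:\pi_i,\tau_j,\alpha\rangle. \tag{2}$$

If $r_i$ is a store, this follows from (1) and the hypothesis for $C$. Otherwise both sides are $r_i$.

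For $B\wedge C$, the hypothesis for $B$ and (1) give $\langle K:B,C,\alpha\rangle=\bigoplus_i(r_i\gg(C,\alpha))$. Now apply (2).

For $\mathit{if}(B,C)$, the left side is $(\bigoplus_i r_i)\gg(C,\alpha)$. If every $r_i$ is $\mathit{fail}$, both sides are $\mathit{fail}$. Otherwise let $l$ be least with $r_l\neq\mathit{fail}$, so that the left side is $r_l\gg(C,\alpha)$.

On the right, the paths with $i<l$ fail at $\pi_i$. Those with $i=l$ pass their initial negations and sum to $r_l\gg(C,\alpha)$, by (2). If $r_l=\mathit{diverge}$, this determines the whole sum. If $r_l$ is a store, every path with $i>l$ fails at $\neg\pi_l$. In either case the two sides agree. ∎

### 5.4 Closing the Negations

Lemma 3 needs no mode assumption, so the depth-first normal form is already correct for hard cut. What must change is the form in which negations are presented to $v$.

Let $\vec x$ list all the variables of the matrix of $G$, and let $K$ be a sequence of equations in these variables. For a list $\Delta$ and a path $\pi=(a_1,\dots,a_n)$, define the *closures*

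$$\mathit{cl}(K,\Delta)=\bigvee_{\pi\in\Delta}\mathit{cl}(K,\pi),\qquad
\mathit{cl}(K,\pi)=\exists\vec x\,(K\wedge a'_1\wedge\dots\wedge a'_n).$$

Here an empty $K$ is omitted. We write $K_j$ for $K$ followed by those of $a_1,\dots,a_j$ which are equations, and put

$$a'_j=\begin{cases}a_j&\text{if $a_j$ is an equation or a call,}\\ \neg\,\mathit{cl}(K_{j-1},\Delta')&\text{if }a_j=\neg\Delta'.\end{cases}$$

Every closure, at every depth, quantifies all of $\vec x$ and is therefore ground. The *hard normal form* of $G$ is

$$\mathit{hnf}(G)=\mathit{cl}(\emptyset,\mathit{paths}(A)),\quad\text{where $A$ is the matrix of $G$.}$$

Its disjunctions occur only at the top, under other disjunctions, or directly under negations. It thus belongs to Andrews' class of "outer-disjunction" formulas, on which he defines $v$.

**Lemma 4 (Raising Lemma 3).** *If $K$ is a store, then $v(\mathit{cl}(K,\Delta))=\mathit{val}\langle K:\Delta\rangle$.*

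*Proof.* We use induction on the nesting of negations. Since $\mathit{val}$ turns $\oplus$ into the valuation of $\vee$, it suffices to consider one path $\pi=(a_1,\dots,a_n)$.

If the run of $\pi$ from $K$ reaches $a_j$, it does so with the store $K_{j-1}$. Suppose that $a_j$ is a negation. Then $a'_j$ is ground, so its value does not depend on the assignment to $\vec x$. By the induction hypothesis, this value is $T$, $F$ or $U$ according as the run passes $a_j$, fails there or diverges there.

If the run passes every step, then $K_n$ has a solution. Under that solution every conjunct has value $T$, so the closure has value $T$.

Otherwise, let the run stop at $a_j$. All earlier steps are equations, or negations of value $T$. An assignment which does not solve $K_{j-1}$ therefore gives the conjunction the value $F$. An assignment which does solve $K_{j-1}$ makes every conjunct before $a'_j$ true, and at least one such assignment exists. There are three cases.

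- If $a_j$ is an equation, the run fails and $K_j$ has no solution. Every assignment gives $F$, so the maximum is $F$.
- If $a_j$ is a call, the run diverges. The solutions of $K_{j-1}$ give $U$, so the maximum is $U$.
- If $a_j$ is a negation, the solutions of $K_{j-1}$ give $v(a'_j)$, which is then the maximum. It is $F$ if the run fails and $U$ if it diverges. ∎

### 5.5 The Denotation of a Program

We define the *hard denotation* of $P$ by

$$h_P(G)=\max\nolimits_k\{\,v(\mathit{hnf}(G'))\mid G'\text{ is an unfolding of }G\,\}.$$

**Theorem 1 (Denotation for Hard Cut).** *For every algebra $M$, completed program $P$ and goal $G$, the value $h_P(G)$ is defined and equals the liberal outcome $\mathit{outcome}_P(G)$.*

*Proof.* Let $G'$ be an unfolding with matrix $A$. By Lemmas 3 and 4,

$$\mathit{val}\langle\emptyset:G'\rangle=\mathit{val}\langle\emptyset:A\rangle=\mathit{val}\langle\emptyset:\mathit{paths}(A)\rangle=v(\mathit{hnf}(G')). \tag{3}$$

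Now apply Lemma 2. ∎

By (C1), the liberal and conservative outcomes of a non-floundering goal coincide. Hence, over $H$, $h_P$ agrees with Andrews' denotation wherever his theorem applies. It also gives the outcome in Prolog of every goal which his theorem excludes.

### 5.6 Example

Consider the clause $p(y)\mathrel{:-}(y=0\vee y=1),\,!,\,y=1$. Its completed body is $\mathit{if}[\,](y=0\vee y=1,\ y=1)$. The goal $p(y)$ fails and $p(1)$ succeeds, so the failure property is violated. After one unfolding step, the hard normal forms of the two goals are

$$\exists y(y=0\wedge y=1)\ \vee\ \exists y(\neg\exists y(y=0)\wedge y=1\wedge y=1)$$

and

$$(1=0\wedge1=1)\ \vee\ (\neg(1=0)\wedge1=1\wedge1=1).$$

Their values are $F$ and $T$, as required. Without the inner $\exists y$, the first would wrongly have the value $T$.

The theorem even covers the predicate `var`, which is definable over $H$ by $\neg\neg(x=0)\wedge\neg\neg(x=1)$. After a solvable sequence $K$ of equations, its two closed steps are together equivalent to

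$$\exists\vec x(K\wedge x=0)\ \wedge\ \exists\vec x(K\wedge x=1).$$

### 5.7 A Polynomial Form

Both $\mathit{dfnf}$ and $\mathit{hnf}$ turn a conjunction of $n$ binary disjunctions into $2^n$ disjuncts. This enumeration can be avoided by quantifying over the choices made at disjunctions.

**Theorem 2 (Polynomial Form).** *From a goal $G$ one can construct, in polynomial time, classical first-order sentences $\mathrm{Succeeds}(G)$ and $\mathrm{Fails}(G)$ whose only predicate is equality. In every algebra in which $0\ne1$, the first holds iff $v(\mathit{hnf}(G))=T$, and the second holds iff $v(\mathit{hnf}(G))=F$.*

*Proof.* See Appendix A.2. ∎

Thus a goal succeeds under hard cut iff $\mathrm{Succeeds}(G')$ is true in $H$ for some unfolding $G'$, and likewise for failure.

We may also leave some free variables $\vec y$ of $G$ out of the list $\vec x$, and obtain an open formula $\mathrm{Fails}_{\vec y}(G)$. The construction copies equations without examining their terms. Substituting elements $\vec m$ for $\vec y$ in this formula therefore gives $\mathrm{Fails}(G[\vec y:=\vec m])$.

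### 5.8 Discussion

"Non-reifying" is an informal notion, and our claim to it rests on the following facts. The truth values, unfoldings and valuation are those of Andrews. The normal form only copies subformulas and places connectives and quantifiers, and it never solves an equation. The same normal form works over every algebra.

We can also see why the witness properties appeared necessary. Suppose that a normal form commutes with ground substitution, and that it treats $\exists x\,G$ by placing $\exists x$ before each disjunct of the normal form of $G$. Then the value $F$ for $\exists x\,G$ forces the value $F$ for every instance of $G$, which is the failure property. The hard normal form escapes this argument because it binds $x$ again inside each negation.

## 6 The Largest Subsystems with the Witness Properties

In this section $M=H$. We assume that the signature is computable and contains a function symbol $f$ of positive arity.

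### 6.1 Basic Definitions

Fix a program $P$. A *subsystem* is a set $S$ of stacks on which the liberal semantics terminates from the empty store. We take stacks up to renaming of variables. We think of $S$ as the stacks for which a restricted semantics returns the liberal result.

- $S$ has the *witness properties* if each succeeding member has a succeeding ground instance in $S$, and every ground instance of a failing member is a failing member of $S$.
- $S$ is *closed* if it contains every stack occurring in the computation of a member. Here the stack at a node $K:\alpha$ means $\alpha\theta$, with $\theta$ an mgu of $K$.
- $S$ is *bounded* if, for each failing member, the computations of its ground instances have bounded height.

All three conditions are preserved by unions. Among the subsystems with the witness properties there is therefore a largest one $W(P)$, a largest closed one $W_c(P)$, and a largest bounded one $W_b(P)$.

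A terminating ground stack is its own witness. Hence $W(P)$ consists exactly of the terminating stacks which have the witness properties in the liberal semantics.

Let $\mathit{Firm}(P)$ be the set of stacks which succeed or fail conservatively. By (C1) and (C2), it is a closed subsystem with the witness properties.

We write $s(t)$ for $f(t,0,\dots,0)$ and represent numbers by the terms $s^n(0)$. By the usual simulation of counter machines with mutually exclusive clauses, each partial computable Boolean function is computed by a predicate defined without $\neg$ or $\mathit{if}$. Its calls on numerals succeed, fail or diverge according as the function is true, false or undefined. Its other ground calls fail.

### 6.2 The Largest Subsystem

An *effective semantics* for $P$ is any pair of disjoint recursively enumerable (r.e.) sets of goals, said to succeed and to fail. Every deterministic semantics given by effective rules with finite computations is of this kind.

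**Theorem 3.** *$W(P)$ is always $\Pi^0_2$. There is a program $P$ for which the following hold.*

(a) *$W(P)$ is $\Pi^0_2$-complete.*

(b) *No effective semantics with the failure property agrees with the liberal semantics on all goals in $W(P)$.*

(c) *Every r.e. subsystem with the witness properties is properly contained in another, which can be taken closed if the first is closed.*

*Proof.* Success and failure are r.e., so the description of $W(P)$ above is $\Pi^0_2$.

Choose $P$ so that $q(e,n+1)$ fails if machine $e$ halts on input $n$, and diverges otherwise. Let $r(e,n)$ succeed if machine $e$ halts on empty input within $n$ steps, and fail otherwise. Put

$$Q_e=\neg(x=0)\wedge q(e,x),\qquad R_e=\neg(x=0)\wedge r(e,x).$$

Both goals fail, because $x=0$ succeeds.

(a) All ground instances of $Q_e$ fail iff machine $e$ halts on every input. This is a $\Pi^0_2$-complete condition.

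(b) Suppose that there is such a semantics. If $e$ does not halt on empty input, then $R_e\in W(P)$, so $R_e$ fails in that semantics. If $e$ halts, some ground instance of $R_e$ succeeds liberally. That instance is in $W(P)$, so it succeeds in the given semantics, and by the failure property $R_e$ does not fail there. The complement of the halting problem would thus be r.e., which is false.

(c) Let $S$ be such a subsystem. The set $\{e\mid R_e\in S\}$ is r.e. and contains only non-halting machines, so it omits some non-halting $e$. Add to $S$ all of $\mathit{Firm}(P)$ and the two stacks $R_e$ and $(\neg(x=0),r(e,x))$. The ground instances of these two stacks are failing members of $\mathit{Firm}(P)$. The other stacks in their computations, $x=0$ and $\epsilon$, also belong to $\mathit{Firm}(P)$. The enlarged set is as required. ∎

Part (b) answers Andrews' question in the negative. It does so even for semantics which are allowed to disagree with Prolog outside $W(P)$.

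### 6.3 The Largest Closed Subsystem

A semantics obtained by adding side conditions to the liberal rules accepts a computation only if it accepts the subcomputations. One might therefore prefer $W_c(P)$ as the meaning of "largest". This set need not even be hyperarithmetical.

**Theorem 4.** *$W_c(P)$ is always $\Sigma^1_1$, and it is $\Sigma^1_1$-complete for some program $P$.*

*Proof.* A stack is in $W_c(P)$ iff it belongs to some closed subsystem with the witness properties. These conditions on a set are arithmetical, which gives the upper bound.

It is $\Sigma^1_1$-complete to decide whether a primitive recursive tree has an infinite branch (Rogers 1967, Chapter 16). Code the nodes of all these trees by numerals other than the terms $0$ and $1$. Let the ground call $\mathit{edge}(n,t)$ succeed if $t$ is a child of $n$, and fail otherwise. Add the clauses

$$\mathit{up}(y)\mathrel{:-}\exists z\,(y=s(z)\wedge \mathit{up}(z)),\qquad g(n)\mathrel{:-}\exists x\exists y\,D(n,x,y),$$

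where

$$
\begin{aligned}
L(n,x,y)&=\neg(x=0)\wedge\neg\mathit{edge}(n,x)\wedge\mathit{up}(y),\\
D(n,x,y)&=L(n,x,y)\vee\bigl(x=1\vee(\neg(x=0)\wedge g(x))\bigr).
\end{aligned}
$$

Every ground call of $\mathit{up}$ fails, but $\mathit{up}(y)$ diverges. Every ground call $g(n)$ succeeds, because $L$ fails at its first conjunct and $x=1$ then succeeds. We claim that, for a node $n$, $g(n)\in W_c(P)$ iff an infinite branch starts at $n$.

Suppose that $g(n)\in W_c(P)$. By closure, the succeeding goal $\exists y\,D(n,x,y)$ is also a member. So some ground instance $\exists y\,D(n,t,y)$ succeeds and is a member. If $t=0$, this instance fails. If $t$ is neither $0$ nor a child of $n$, it diverges in $\mathit{up}(y)$. Hence $t$ is a child of $n$.

The computation of the instance then contains the stack $g(t)$, so $g(t)\in W_c(P)$. Repeating the argument produces an infinite branch.

Conversely, let $n=n_0,n_1,\dots$ be an infinite branch. Let $S$ consist of $\mathit{Firm}(P)$ and all stacks in the computations of the succeeding goals

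$$g(n_i),\qquad \exists y\,D(n_i,n_{i+1},y),\qquad D(n_i,n_{i+1},0)\qquad(i\ge0).$$

Then $S$ is closed. Ground stacks and members of $\mathit{Firm}(P)$ satisfy the witness conditions in $S$. Following the three computations shows that every other member is one of the following.

- $\exists y\,D(n_i,x,y)$ succeeds, and has the witness $\exists y\,D(n_i,n_{i+1},y)\in S$.
- $D(n_i,x,y)$ succeeds, and has the witness $D(n_i,1,0)\in\mathit{Firm}(P)$.
- $D(n_i,n_{i+1},y)$ succeeds, and has the witness $D(n_i,n_{i+1},0)\in S$.
- $L(n_i,x,y)$ and the stacks obtained by splitting its conjunctions fail. All their ground instances are failing members of $\mathit{Firm}(P)$.

Thus $S$ has the witness properties, and $g(n)\in S\subseteq W_c(P)$. ∎

### 6.4 The Largest Bounded Subsystem

The goals $Q_e$ and $R_e$ are difficult because their instances can take arbitrarily long to fail. Once this is excluded, the abstract semantics supplies a finite certificate for the failure property.

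**Lemma 5.** *Let $G$ have free variables $\vec y$. The following are equivalent.*

(i) *All ground instances of $G$ fail, by computations of bounded height.*

(ii) *For some unfolding $G'$ of $G$, the sentence $\forall\vec y\,\mathrm{Fails}_{\vec y}(G')$ is true in $H$.*

(iii) *For every algebra $M$ with the same first-order theory as $H$, and all $\vec m$ in $M$, the goal $G[\vec y:=\vec m]$ fails over $M$.*

*Proof.* Let $G_n$ be an $n$-deep unfolding of $G$. Then $G_n[\vec y:=\vec m]$ is an $n$-deep unfolding of $G[\vec y:=\vec m]$. By (3) and Theorem 2, $\mathrm{Fails}_{\vec y}(G')$ holds at $\vec m$ iff $G'[\vec y:=\vec m]$ fails pessimistically.

(i) implies (ii). If $n$ bounds the heights, take $G'=G_n$ and apply Lemma 1(b).

(ii) implies (iii). The sentence is also true in $M$. Apply Lemma 1(a) over $M$.

(iii) implies (i). By Lemma 1(b), every tuple in every model of the theory of $H$ satisfies some $\mathrm{Fails}_{\vec y}(G_n)$. By compactness, finitely many $n$ suffice for all tuples in $H$. For each of these $n$, the bound in Lemma 1(a) is independent of the tuple. ∎

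**Theorem 5.** *$W_b(P)$ is recursively enumerable, uniformly in $P$, and properly contains $\mathit{Firm}(P)$.*

*Proof.* A succeeding stack is in $W_b(P)$ iff it has a succeeding ground instance, which is an r.e. condition. A failing stack is in $W_b(P)$ iff its conjunction satisfies Lemma 5(i), and hence iff it satisfies (ii). The first-order theory of finite terms is decidable for finite signatures and for computable infinite ones (Maher 1988). So (ii) is r.e. as well.

To see that $\mathit{Firm}(P)$ is bounded, consider the induction which proves the failure half of (C2) (Andrews 2003, Appendix A.2). Instantiation leaves the subcomputations of tests unchanged, since they contain no outside variables. Every other rule application is kept, unless a unification now fails and ends that branch. An instance of a failing stack therefore has a computation of no greater height.

Finally, $\neg(x=0)\wedge x=0$ is in $W_b(P)$ but flounders conservatively. ∎

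The test in the last example binds $x$. So $W_b(P)$ also contains goals rejected by the relaxation which Andrews suggests in his Section 5.3, where tests may contain outside variables but may not bind them.

Theorem 5 gives only a semi-decision procedure, and we make no claim that it is efficient. The subsystem $W_b(P)$ need not be closed.

## 7 Conclusions

The results of this paper are as follows.

- In Andrews' language, hard cut and unrestricted negation have a sound and complete UNV semantics, with the same valuation as firm cut. The witness properties are not needed for it.
- The pessimistic success and failure of each unfolding are expressed by first-order sentences of size polynomial in that unfolding.
- Over computable signatures with a non-constant function symbol, the largest subsystem with the witness properties can be $\Pi^0_2$-complete, and the largest closed one can be $\Sigma^1_1$-complete. The largest bounded one is always effective.

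We leave open whether the closure construction extends to `assert`, `retract` and `bagof`. It would also be useful to find large parts of $W_b(P)$ which can be recognized cheaply at run time.

## Appendix A Proofs of Results

### A.1 Unfoldings

*Proof of Lemma 1.* In both parts we choose the same new variables in the two computations.

(a) We use induction on $k+|\alpha'|$. The case of the empty stack is immediate.

If $\alpha$ begins with a call, that call has been unfolded in $\alpha'$, since $\rho\ne\mathit{diverge}$. The premise of the liberal call rule therefore unfolds to $\alpha'$ in $k-1$ steps. Apply the hypothesis to it and add the call rule.

Otherwise, $\alpha$ and $\alpha'$ begin with the same equation, or with formulas having the same connective. Each premise of the pessimistic rule is smaller than $\alpha'$, and is an unfolding in at most $k$ steps of the corresponding liberal premise. None returns $\mathit{diverge}$, since that result would reach the root. By the hypothesis, corresponding premises have equal results, and one more rule application completes the liberal computation.

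(b) We use induction on $n$. If $\alpha$ begins with a call, then $\alpha'$ is an $(n-1)$-deep unfolding of the premise of the call rule. That premise has a computation of height at most $n-1$, so the hypothesis applies directly.

Otherwise the same rule applies to $\alpha$ and $\alpha'$. The premises for $\alpha'$ are $(n-1)$-deep unfoldings of those for $\alpha$, and by the hypothesis they have the same results. ∎

### A.2 The Polynomial Form

*Proof of Theorem 2.* We may assume that $G$ is a matrix, with variables $\vec x$. Below, $A$, $B$ and $C$ range over occurrences of subformulas in $G$.

**Choices.** Number the disjunctions of $G$ from $1$ to $m$ in prefix order. Let $I_A$ be the set of numbers of the disjunctions within $A$, including $A$ itself if it is one. A *choice* is a vector $c\in\{0,1\}^m$, and choices are ordered lexicographically. Write $d\sim_A c$ if $d$ and $c$ agree outside $I_A$.

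We define a path $\pi_A(c)$ which depends only on the bits in $I_A$. We write $\Delta_A$ for the list of these paths as those bits run through their values in order.

- For an atom, $\pi_A(c)=A$.
- For a disjunction $B\vee C$ numbered $i$, it is $\pi_B(c)$ if $c_i=0$, and $\pi_C(c)$ otherwise.
- For $B\wedge C$, it is $(\pi_B(c),\pi_C(c))$.
- For $\neg B$, it is $\neg\Delta_B$.
- For $\mathit{if}(B,C)$, it consists of the steps $\neg\pi_B(d)$ for $d\sim_B c$ with $d<c$, in order, followed by $\pi_B(c)$ and $\pi_C(c)$.

For $\wedge$ and $\mathit{if}$, the list $\Delta_A$ is exactly the one given by the table in Section 5.3. For $\vee$ and $\neg$, it differs only by later copies of entries. So $\Delta_A$ is an expansion of $A$. By Lemma 3 and (3),

$$v(\mathit{hnf}(G))=\mathit{val}\bigoplus_c\langle\emptyset:\pi_G(c)\rangle. \tag{4}$$

**Equations.** The steps of $\pi_A(c)$ which are equations are expressed by a formula $E_A(c,\vec x)$, defined as follows.

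- For an equation it is $A$, and for a call or a negation it is $0=0$.
- For $B\wedge C$ and $\mathit{if}(B,C)$ it is $E_B\wedge E_C$.
- For a disjunction numbered $i$ it is $(c_i=0\wedge E_B)\vee(c_i=1\wedge E_C)$.

Say that $B$ *precedes* $A$ if $G$ contains $B\wedge C$ or $\mathit{if}(B,C)$ with $A$ equal to or inside $C$. Let $K_A(c)$ list, from left to right, the equation steps of the paths $\pi_B(c)$ for all $B$ preceding $A$. It is expressed by the conjunction $\mathrm{Pre}_A(c,\vec x)$ of the corresponding $E_B$, and does not depend on the bits in $I_A$.

**Definitions.** We define predicates $\mathrm{Pass}_A$, $\mathrm{Fail}_A$ and $\mathrm{First}_A$ of a choice. The connectives are now classical. Quantifiers over $c$ and $d$ are restricted to choices, and an omitted argument is $c$. For every $A$, put

$$\mathrm{First}_A\equiv\forall d\,(d\sim_A c\wedge d<c\rightarrow\mathrm{Fail}_A(d)).$$

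For an equation $A$, $\mathrm{Pass}_A$ is $\exists\vec x(\mathrm{Pre}_A\wedge A)$ and $\mathrm{Fail}_A$ is $\neg\exists\vec x(\mathrm{Pre}_A\wedge A)$. For a call, both are false.

For $A=B\vee C$ numbered $i$, $\mathrm{Pass}_A$ is $(c_i=0\wedge\mathrm{Pass}_B)\vee(c_i=1\wedge\mathrm{Pass}_C)$, and $\mathrm{Fail}_A$ is defined in the same way from $\mathrm{Fail}_B$ and $\mathrm{Fail}_C$.

For $A=B\wedge C$,

$$\mathrm{Pass}_A\equiv\mathrm{Pass}_B\wedge\mathrm{Pass}_C,\qquad \mathrm{Fail}_A\equiv\mathrm{Fail}_B\vee(\mathrm{Pass}_B\wedge\mathrm{Fail}_C).$$

For $A=\neg B$,

$$
\begin{aligned}
\mathrm{Pass}_A&\equiv\forall d\,(d\sim_B c\rightarrow\mathrm{Fail}_B(d)),\\
\mathrm{Fail}_A&\equiv\exists d\,(d\sim_B c\wedge\mathrm{First}_B(d)\wedge\mathrm{Pass}_B(d)).
\end{aligned}
$$

For $A=\mathit{if}(B,C)$,

$$
\begin{aligned}
\mathrm{Pass}_A\equiv{}&\mathrm{First}_B\wedge\mathrm{Pass}_B\wedge\mathrm{Pass}_C,\\
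\mathrm{Fail}_A\equiv{}&\exists d\,(d\sim_B c\wedge d<c\wedge\mathrm{First}_B(d)\wedge\mathrm{Pass}_B(d))\\
&\vee\bigl(\mathrm{First}_B\wedge(\mathrm{Fail}_B\vee(\mathrm{Pass}_B\wedge\mathrm{Fail}_C))\bigr).
\end{aligned}
$$

**Correctness.** We claim that, whenever $K_A(c)$ is solvable, $\mathrm{Pass}_A(c)$ holds iff $\langle K_A(c):\pi_A(c)\rangle$ is a store, and $\mathrm{Fail}_A(c)$ holds iff it is $\mathit{fail}$. The proof is by induction on $A$. Atoms and disjunctions are immediate.

For a conjunction, $K_B(c)=K_A(c)$. If $\pi_B(c)$ returns a store, that store is $K_C(c)$, so the hypothesis applies to $C$. If it does not, neither the run nor the definitions depend on $C$.

For a negation, $K_B(d)=K_A(c)$ for all $d\sim_B c$. The list $\Delta_B$ fails iff all its paths fail. It returns a store iff its first non-failing path does. These are the two defining conditions.

For $\mathit{if}$, the same observation shows that the initial negations are all passed iff $\mathrm{First}_B(c)$ holds. The run fails among them iff the first disjunct of $\mathrm{Fail}_A$ holds. They leave the store unchanged, and the rest of the path is treated as for a conjunction. This proves the claim.

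Since $K_G(c)$ is empty, (4) shows that we may take

$$\mathrm{Succeeds}(G)\equiv\exists c\,(\mathrm{First}_G\wedge\mathrm{Pass}_G),\qquad \mathrm{Fails}(G)\equiv\forall c\,\mathrm{Fail}_G.$$

**Size.** It remains to eliminate the defined predicates without copying their definitions repeatedly. There are linearly many of them, and each definition has polynomial size. List them as $X_1,\dots,X_q$ so that the definition $\varphi_i$ of $X_i$ mentions only earlier predicates. By inspection, all such occurrences are positive.

Code each index $l$ by a tuple of bits $\bar l$. We construct formulas $\Phi_i(j,c)$ stating that $j=\bar l$ and $X_l(c)$ holds, for some $l\le i$. Let $\Phi_0$ be false. Treating $\Phi_{i-1}$ for the moment as a predicate symbol, form

$$(j=\bar\imath\wedge\varphi_i^*)\vee\Phi_{i-1}(j,c),$$

where $\varphi_i^*$ has $\Phi_{i-1}(\bar l,d)$ in place of each $X_l(d)$.

Put this formula in prenex form. Its quantifier-free part $\psi$ contains occurrences $\Phi_{i-1}(\vec a_1),\dots,\Phi_{i-1}(\vec a_r)$, all positive. Let $\psi'$ have the equation $b_u=1$ in place of the $u$-th occurrence, and replace $\psi$ by

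$$\exists b_1\dots\exists b_r\Bigl(\psi'\wedge\forall\vec a\,\bigl(\textstyle\bigvee_u(b_u=1\wedge\vec a=\vec a_u)\rightarrow\Phi_{i-1}(\vec a)\bigr)\Bigr).$$

This is equivalent to $\psi$. In one direction, set $b_u=1$ for the true occurrences and $b_u=0$ for the others, using $0\ne1$. In the other direction, $b_u=1$ implies that the $u$-th occurrence is true, and $\psi$ is monotone in these occurrences.

The resulting $\Phi_i$ contains $\Phi_{i-1}$ once. Using fresh variables at each stage, and taking $\vec a$ to be the argument variables of $\Phi_{i-1}$, we add only polynomially many symbols per stage. Hence $\Phi_q$ can be built in polynomial time. Substituting it for the three defined predicates in $\mathrm{Succeeds}(G)$ and $\mathrm{Fails}(G)$ gives the required sentences. ∎
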